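\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\SW}{\mathbf{SW}}
\newcommand{\hSW}{\widehat{\mathbf{SW}}}
\newcommand{\eSW}{\overline{\mathbf{SW}}}
\newcommand{\GS}{\mathbf{G}}
\newcommand{\Sk}{\mathbf{S}}
\newcommand{\OT}{\mathbf{OT}}
\newcommand{\Ha}{\mathbf{H}}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\Par}{\mathsf{C}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Slicing, Smoothing and Entropic Regularization of the\\
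Wasserstein Distance Are Equivalent in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random projection, Gaussian smoothing and entropic regularization are three
standard ways of making the Wasserstein distance usable in high dimension. We
prove that they detect the same differences between distributions. For measures
on the unit sphere, the Sliced-Wasserstein distance (SW) with $k$-dimensional
projections, the smoothed distance with noise variance of order $1/k$, and the
Sinkhorn divergence with regularization of order $1/k$ control one another. The
constants are universal, and the additive errors depend only on the ratios of
these parameters. On the unit ball the same holds once the squared norm is
appended as one more coordinate. The result comes from a description of SW
without projections. Nadjahi et al.\ approximated SW by a formula in the means
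and variances, for $k=1$ and weakly dependent data. We show that, when applied
conditionally on a noisy observation, their formula approximates SW from above
and from below, with leading constant one, for all measures on the ball and
uniformly in $k$. We also derive a version computable by Sinkhorn's algorithm,
and the exact limit of SW between any two ergodic sequences when $k$ is just
below the order of the dimension.
\end{abstract}

\section{Introduction}

Optimal transport gives a natural way to compare probability distributions, but
the Wasserstein distance $\W$ is costly to compute and very hard to estimate in
high dimension. Applications therefore rely on surrogates, and three families
are in wide use. The Sliced-Wasserstein distance (SW,
\cite{rabin,bonneel}) averages $\W$ over random projections onto lines, or
onto subspaces of dimension $k$ \cite{lin}. The smoothed distance
\cite{goldfeld,nietert} adds Gaussian noise to both distributions. The Sinkhorn
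divergence \cite{cuturi,feydy} penalizes the transport plan by its relative
entropy.

Each surrogate discards part of the information in $\W$, and one would like to
know which part. The usual approach compares the surrogate with $\W$ itself. For
smoothing and entropic regularization, the resulting errors grow with the
dimension $d$ \cite{goldfeld,genevay}. For slicing one gets H\"older
inequalities \cite{bonnotte} whose exponents must deteriorate with $d$
\cite{carlier,nilesweed}. Such bounds say little when $d$ is much larger than
the parameter of the surrogate, which is the regime in which surrogates are
used.

Nadjahi, Durmus, Jacob, Badeau and \c{S}im\c{s}ekli \cite{nadjahi} described SW
directly in that regime. One-dimensional projections of a vector with weakly
dependent coordinates are nearly Gaussian, so SW is close to a formula with two
terms: the difference of the means, and the difference of the total standard
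deviations. They noted that real data need not be weakly dependent, and they
proposed $k$-dimensional projections as a further direction.

In this paper, we remove the dependence condition and treat every $k$. The
guiding principle is that a projection of rank $k$ preserves the part of a data
point that can be described with much less than $k$ nats of information. The
part that cannot be predicted from much more than $k$ nats becomes Gaussian
noise, and only its total variance survives. Accordingly, we observe a coupled
pair of points in white noise at signal-to-noise ratio $t$, apply the formula of
\cite{nadjahi} to the two posterior laws, and minimize over couplings. The
resulting quantity $\hSW_t$ increases from that formula at $t=0$ to $\W$ at
$t=\infty$. Our main result, Theorem~\ref{thm:main}, states that the $k$-sliced
distance satisfies
\[
  \hSW_s-o(1)\;\le\;\SW_k\;\le\;\hSW_t+o(1)\qquad\text{when } s\ll k\ll t ,
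\]
with explicit errors that depend only on $s/k$ and $k/t$.

The same principle applies to smoothing and to entropic regularization, except
that these two forget the variance of the unpredictable part. This gives the
equivalence of the three families (Theorem~\ref{thm:equiv}): up to a change of
the parameter by a constant factor, the norm of the data is the only thing that
slicing sees and the other two miss. To our knowledge, no two-sided comparison
between these families that is uniform in both the dimension and the parameter
has been published. We then show how to compute $\SW_k$ from entropic transport
plans (Theorem~\ref{thm:sinkhorn}). Finally, we return to the stationary
sequences considered in \cite{nadjahi}, and prove that slicing retains exactly
their zero-entropy component and the variance of the remainder
(Theorem~\ref{thm:ergodic}).

\section{Background}

We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\E|X|^2)^{1/2}$ for the
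$L^2$ norm of a random vector, and $I(\cdot\,;\cdot)$ for mutual information in
nats. The closed unit ball of $\R^d$ is $\Ball$, and $\cP(\Ball)$ is the set of
probability measures on it. The letters $c,C$ denote positive universal
constants, which may change from line to line.

\subsection{Optimal transport distances}

All distances are of order 2. With $\Pi(\mu,\nu)$ the set of couplings of $\mu$
and $\nu$, the Wasserstein distance is given by
$\W^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-x'|^2\,\rmd\pi$.

\paragraph{Slicing.} Let $\Theta$ be a $k\times d$ matrix with independent
$\N(0,1/k)$ entries. The $k$-sliced distance is
\begin{equation}
  \SW_k^2(\mu,\nu)=\E\,\W^2(\Theta_\sharp\mu,\Theta_\sharp\nu).
\end{equation}
The subscript is the rank of the projection. Since $\E|\Theta x|^2=|x|^2$, we
have $\SW_k\le\W$. By \cite[Proposition 1]{nadjahi}, the classical sliced
distance between the laws of $X$ and $X'$ equals $\SW_1$ between the laws of
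$X/\sqrt d$ and $X'/\sqrt d$. Working on $\Ball$ therefore covers data with
bounded coordinates, on the scale used in \cite{nadjahi}. For $k\le d$ one may
instead use a uniformly distributed $k\times d$ matrix $O$ with orthonormal rows
\cite{lin,nilesweed}. We denote this version by
$\Ha_k^2(\mu,\nu)=(d/k)\,\E\,\W^2(O_\sharp\mu,O_\sharp\nu)$.

\paragraph{Smoothing.} For $t>0$, the smoothed distance with noise variance
$1/t$ is
\begin{equation}
  \GS_t(\mu,\nu)=\W\big(\mu*\N(0,\Id/t),\ \nu*\N(0,\Id/t)\big).
\end{equation}

\paragraph{Entropic regularization.} Let $\OT_t(\mu,\nu)$ be the minimum of
$\E|X-X'|^2+t^{-1}I(X;X')$ over couplings $(X,X')$ of $\mu$ and $\nu$. The
unique minimizer is called the entropic plan. The Sinkhorn divergence with
regularization $1/t$ is
\begin{equation}
  \Sk_t(\mu,\nu)=\OT_t(\mu,\nu)-\tfrac12\OT_t(\mu,\mu)-\tfrac12\OT_t(\nu,\nu).
\end{equation}
It is nonnegative for compactly supported measures \cite[Theorem 1]{feydy}.

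\subsection{Central limit theorems for random projections}

Typical low-dimensional projections of a high-dimensional vector are close to
Gaussian when its norm is concentrated and independent copies of it are nearly
orthogonal \cite{sudakov,diaconis}. Quantitative versions are given in
\cite{meckes,reeves}, and nonzero overlaps are treated in \cite{wee}. Let
$m_\mu$ be the mean of $\mu$ and $\sigma_\mu^2=\int|x-m_\mu|^2\rmd\mu$. In our
normalization, the approximation of \cite{nadjahi} reads
\begin{equation}\label{eq:old}
  \hSW^2(\mu,\nu)=|m_\mu-m_\nu|^2+(\sigma_\mu-\sigma_\nu)^2 .
\end{equation}
Using \cite[Theorem 1]{reeves}, it is shown there that
$|\SW_1-\hSW|=O(d^{-1/8})$ under weak dependence. The bound of \cite{reeves}
also covers rank $k$, but it then contains an exponent of order $1/k$, and it
tends to zero only for $k=o(\log d)$.

Our approach has several precedents. Conditioning on a Gaussian observation in
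order to weaken correlations is Eldan's stochastic localization \cite{eldan}, in
the form given by El Alaoui and Montanari \cite{elalaoui}. Random compression is
known to act like added Gaussian noise in source coding \cite{kipnis}, and like
ridge regularization in linear algebra \cite{lejeune}. Entropic transport is
related to Gaussian deconvolution in \cite{rigollet}. Transport between the
components of two Gaussian mixtures is studied in \cite{delon}.

\section{Approximate Sliced-Wasserstein distance based on localization}
\label{sec:theory}

We first extend \eqref{eq:old} to arbitrary measures and ranks, and then draw
the consequences. All proofs are in the appendix.

\subsection{Localized approximation}

For $x\in\Ball$ let $\tilde x=(x,|x|^2)$, and let $\tilde\mu$ be the image of
$\mu$ under this lift. Lifted points and their averages belong to the convex set
\[
  \Par=\{(m,v)\in\R^d\times\R:\ |m|^2\le v\le1\},
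\]
which lies in the ball of radius one centered at $(0,1)$. For $z=(m,v)$ and
$z'=(m',v')$ in $\Par$, set
\[
  \sigma(z)=(v-|m|^2)^{1/2},\qquad
  b(z,z')=|m-m'|^2+(\sigma(z)-\sigma(z'))^2 .
\]
Thus \eqref{eq:old} is $b$ evaluated at the means of $\tilde\mu$ and
$\tilde\nu$.

\begin{definition}\label{def:loc}
Let $\mu,\nu\in\cP(\Ball)$ and $t\ge0$. For $(X,X')\sim\pi\in\Pi(\mu,\nu)$, let
$V_t=\sqrt t\,(\tilde X,\tilde X')+Z$, where $Z$ is an independent standard
Gaussian vector in $\R^{2d+2}$. The localized approximation at scale $t$ is
\[
  \hSW_t^2(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}
  \E\,b\big(\E[\tilde X\mid V_t],\ \E[\tilde X'\mid V_t]\big).
\]
\end{definition}

\begin{proposition}\label{prop:basic}
The function $\sqrt b$ is a metric on $\Par$, and
\begin{equation}\label{eq:b}
  |z-z'|^2\le5\,b(z,z'),\qquad b(z,z')\le\sqrt5\,|z-z'| .
\end{equation}
The map $t\mapsto\hSW_t$ is nondecreasing, with
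$\W-2\sqrt{d/t}\le\hSW_t\le\W$. Moreover $\hSW_0=\hSW$, and $\hSW\le\SW_k$ for
every $k$ and all measures with finite second moments.
\end{proposition}

Our main result locates $\SW_k$ on the curve $t\mapsto\hSW_t$. For
$\delta\in(0,1]$, put $\omega(\delta)=\{\delta\log(e/\delta)\}^{1/4}$.

\begin{theorem}\label{thm:main}
For every $d$, all $\mu,\nu\in\cP(\Ball)$ and all $1\le s\le k\le t$,
\begin{equation}\label{eq:main}
  \hSW_s(\mu,\nu)-C\sqrt{s/k}\ \le\ \SW_k(\mu,\nu)\ \le\
  \hSW_t(\mu,\nu)+C\,\omega(k/t).
\end{equation}
If $k\le d$, the same bounds hold with $\Ha_k$ in place of $\SW_k$.
\end{theorem}

Nothing is assumed about $\mu$ and $\nu$ beyond bounded support. In particular,
their projections may be far from Gaussian. Section~\ref{sec:examples} shows
that the exponent $1/4$ is optimal, and that $t/k$ must tend to infinity for the
error to vanish.

To prove the upper bound, we move each lifted point along a segment to its
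posterior mean, and replace the variance lost on the way by Gaussian noise in
$\R^k$. The key step, Proposition~\ref{prop:upper}, bounds the Wasserstein speed
of the projected law by the part of the velocity that can be estimated from
about $k$ nats. For the residual of a posterior mean at scale $t\gg k$, this
part is small.

\subsection{Equivalence with smoothed and entropic transport}

Up to the square root in \eqref{eq:b}, the cost $b$ is the distance between
posterior means of lifted points. We prove that this distance also governs the
other two surrogates, which leads to the following comparison.

\begin{theorem}\label{thm:equiv}
Let $\mu,\nu\in\cP(\Ball)$ and $1\le s\le k\le t$. Write
$\SW_k=\SW_k(\mu,\nu)$, and evaluate $\GS$ and $\Sk$ at
$(\tilde\mu,\tilde\nu)$. Then
\begin{gather}
  \max\{\GS_s,\ \tfrac12\Sk_s\}\ \le\ \sqrt5\,\SW_k+C\sqrt{s/k},
  \label{eq:eq1}\\
  \SW_k^2\ \le\ C\min\{\GS_t,\ \Sk_t^{1/2}\}+C\sqrt{(k/t)\log(et/k)},
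  \label{eq:eq2}\\
  \GS_s^2\le\Sk_t+s/t,\qquad \Sk_s\le2\,\GS_t+16\sqrt{s/t}.\label{eq:eq3}
\end{gather}
\end{theorem}

On the unit sphere the extra coordinate is constant, so $\GS$ and $\Sk$ may be
evaluated at $(\mu,\nu)$ directly. On the ball the lift is needed, and the
square in \eqref{eq:eq2} is needed even on the sphere
(Section~\ref{sec:examples}).

\begin{corollary}\label{cor:equiv}
Let $\mu_n,\nu_n$ be probability measures on the unit ball of $\R^{d_n}$, where
$d_n$ is arbitrary, and let $k_n$ be arbitrary positive integers. The following
are equivalent as $n\to\infty$:
\begin{enumerate}
\item[(a)] $\SW_{\Lambda k_n}(\mu_n,\nu_n)\to0$ for every integer $\Lambda\ge1$;
\item[(b)] $\GS_{\Lambda k_n}(\tilde\mu_n,\tilde\nu_n)\to0$ for every integer
$\Lambda\ge1$;
\item[(c)] $\Sk_{\Lambda k_n}(\tilde\mu_n,\tilde\nu_n)\to0$ for every integer
$\Lambda\ge1$.
\end{enumerate}
If $k_n=1$ for all $n$, they are also equivalent to $\SW_1(\mu_n,\nu_n)\to0$.
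\end{corollary}

The last statement concerns the classical sliced distance. Whatever the
dimensions, it tends to zero exactly when the lifted Sinkhorn divergence does at
every fixed regularization.

\subsection{Computation from entropic plans}

Definition~\ref{def:loc} involves a Gaussian integral in high dimension. We now
replace it by a deterministic computation. Let $(A,A')$ follow the entropic plan
for $\OT_t(\tilde\mu,\tilde\mu)$, and put
\[
  T_t^\mu(x)=\E[A'\mid A=\tilde x]\in\Par,\qquad D_\mu(t)=\E|A-A'|^2 .
\]
Here $T_t^\mu$ is the entropic map \cite{pooladian} from $\tilde\mu$ to itself.
It attaches a local mean and a local variance to each point. The function
$D_\mu$ is nonincreasing, with values in $[0,2]$. Define
\begin{equation}
  \eSW_t^2(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}
  \int b\big(T_t^\mu(x),T_t^\nu(x')\big)\,\rmd\pi(x,x') .
\end{equation}
For empirical measures, this requires one symmetric Sinkhorn problem for each
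dataset and one linear transport problem. With independent plans, which
correspond to $t=0$, it is again \eqref{eq:old}.

\begin{theorem}\label{thm:sinkhorn}
Let $\mu,\nu\in\cP(\Ball)$ and $D=D_\mu+D_\nu$. Then
$\SW_k\le\eSW_t+C\omega(k/t)$ for all $t\ge k$, and for $1\le\Lambda\le k$,
\begin{equation}\label{eq:sinkhorn}
  |\SW_k-\eSW_k|^4\ \le\ C\big\{D(k/\Lambda)-D(k\Lambda)+\Lambda^{-1/2}\big\}.
\end{equation}
\end{theorem}

A bounded monotone function is nearly constant across most scales. Hence both
approximations are accurate at $t=k$ itself, except at a number of scales that
does not depend on the dimension.

\begin{corollary}\label{cor:scales}
Let $\mu,\nu\in\cP(\Ball)$ and $\eta\in(0,1/2)$. Among $k=1,2,4,8,\dots$, at
most $C\eta^{-1}\log(1/\eta)$ values satisfy $|\SW_k-\hSW_k|>\eta$, and at most
$C\eta^{-4}\log(1/\eta)$ values satisfy $|\SW_k-\eSW_k|>\eta$.
\end{corollary}

\subsection{Exact limit for stationary sequences}

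Let $(X_i)_{i\in\mathbb Z}$ be a real, square-integrable, stationary ergodic
sequence. For $q\ge1$, let $\phi_q(x)$ be $2^{-q}\lfloor2^qx\rfloor$ clipped to
$[-q,q]$. Let $\mathcal T_q=\bigcap_j\sigma(\phi_q(X_i):i\le-j)$ be the remote
past of the quantized sequence. These $\sigma$-fields increase with $q$, and we
call $\mathcal T$ the $\sigma$-field they generate. It is the Pinsker
$\sigma$-field, which carries the zero-entropy part of the sequence. Set
\[
  M_i=\E[X_i\mid\mathcal T],\qquad \varsigma^2=\E(X_0-M_0)^2 .
\]
Define $M'$ and $\varsigma'$ in the same way for a second such sequence
$(X_i')$. The quadratic Ornstein distance \cite{gray} is
$\bar\rho(M,M')=\lim_d d^{-1}\W^2(\mathrm{Law}(M_{1:d}),\mathrm{Law}(M'_{1:d}))$.
The limit exists by superadditivity.

\begin{theorem}\label{thm:ergodic}
Let $\mu_d,\nu_d$ be the laws of $X_{1:d}/\sqrt d$ and $X'_{1:d}/\sqrt d$. There
is a sequence $k_d^*=o(d)$ such that, whenever $k_d\ge k_d^*$ and $k_d=o(d)$,
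\begin{equation}\label{eq:ergodic}
  \lim_{d\to\infty}\SW_{k_d}^2(\mu_d,\nu_d)
  =\bar\rho(M,M')+(\varsigma-\varsigma')^2 .
\end{equation}
If $M_0$ and $M_0'$ are constant, one can take $k_d^*=1$, and the limit is
\eqref{eq:old}.
\end{theorem}

The last case includes all strongly mixing sequences and all causal functions of
an i.i.d.\ sequence, such as stationary autoregressive models. For these, the
approximation of \cite{nadjahi} remains valid for every rank $k=o(d)$. Two such
sequences with equal means and variances can therefore be kept apart only by
projections whose rank is proportional to $d$.

\section{Examples}\label{sec:examples}

\paragraph{Optimality.} The following examples explain the form of
Theorems~\ref{thm:main} and~\ref{thm:equiv}.

\begin{proposition}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(a)] For all $t\ge k\ge1$, there are $d$ and $\mu,\nu\in\cP(\Ball)$ with
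$\SW_k\ge\hSW_t+c\,t^{-1/4}$.
\item[(b)] For each $\Lambda\ge1$, there are measures $\mu_k,\nu_k$ on unit
spheres with $\hSW_{\Lambda k}(\mu_k,\nu_k)\to0$ and
$\liminf_k\SW_k(\mu_k,\nu_k)\ge e^{-\Lambda-1}$.
\item[(c)] For each $h\in(0,1)$, there are measures on the unit sphere of $\R^d$
with $\SW_k^2=2h$ for all $k$, and $\max\{\GS_t,\Sk_t^{1/2}\}\le h+o(1)$ as
$d\to\infty$ for each fixed $t$.
\item[(d)] If $\mu=\delta_0$ and $\nu$ is uniform on the unit sphere, then
$\SW_k(\mu,\nu)=1$ for all $k$, whereas $\GS_t(\mu,\nu)$ and $\Sk_t(\mu,\nu)$
tend to zero as $d\to\infty$ for each fixed $t$.
\end{enumerate}
\end{proposition}

\paragraph{Weak dependence at large rank.} Let
$X_i=\sqrt2\cos(U_0+iU_1+i^2\vartheta)$, where $U_0,U_1$ are independent uniform
angles and $\vartheta/\pi$ is irrational. This sequence is generated by a skew
shift, so it is ergodic and has zero entropy. Thus $M=X$ and $\varsigma=0$. Its
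terms are pairwise independent, so it is weakly dependent in the sense of
\cite[Definition 1]{nadjahi}. Let $X'$ be i.i.d.\ standard Gaussian. Then
$\SW_1\to0$ by \cite[Corollary 1]{nadjahi}, while the limit in
\eqref{eq:ergodic} equals $2$. At large rank, the relevant notion of randomness
is entropy, and decay of correlations is not enough.

\section{Conclusion}

We described the Sliced-Wasserstein distance of any rank, for arbitrary bounded
data, by a localized form of the approximation of Nadjahi et al. The description
shows that the rank of a projection, the inverse variance of a smoothing kernel
and the inverse strength of an entropic penalty play the same role. Each is the
amount of information per data point that the surrogate can resolve. It also
shows that one extra coordinate gives the Sinkhorn divergence the discriminating
power of slicing at the corresponding scale.

The results have limitations. The errors are additive, so they do not describe
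distances below the error terms. They are designed to be uniform in $k$, and for
$k=1$ they do not recover the polynomial rate of \cite{nadjahi} under weak
dependence. The approximation $\eSW_k$ is deterministic, but we do not claim
that it is faster than sampling projections. We do not know whether the
logarithm in $\omega$ is necessary.

\appendix

\section{Predictability and Gaussian projections}

\subsection{Two preliminary lemmas}

For a square-integrable random vector $\Delta$ and $u\ge0$, define its
\emph{predictability}
\[
  \pr_\Delta(u)=\sup\big\{\|\E[\Delta\mid U]\|:\ I(\Delta;U)\le u\big\},
\]
where $U$ ranges over all random variables jointly distributed with $\Delta$.
This depends only on the law of $\Delta$. When bounding it, we may redraw $U$
from its conditional law given $\Delta$, independently of all other variables.
Any collection of those variables then has mutual information at most $u$ with
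$U$.

Call $\Delta$ $\kappa$-subgaussian if
$\E e^{\ps{a}{\Delta}}\le e^{\kappa|a|^2/2}$ for all vectors $a$. Parts (i) and
(ii) below are the change-of-measure bounds of \cite{russo,xu}.

\begin{lemma}\label{lem:info}
\leavevmode
\begin{enumerate}
\item[(i)] If $F(A,U)$ is integrable or nonnegative, then
$\E F(A,U)\le I(A;U)+\sup_w\log\E e^{F(A,w)}$.
\item[(ii)] If $\Delta$ is $\kappa$-subgaussian, then
$\pr_\Delta(u)\le\sqrt{2\kappa u}$.
\item[(iii)] We have $\pr_\Delta\le\|\Delta\|$,
$\pr_{\Delta+\Delta'}\le\pr_\Delta+\pr_{\Delta'}$, and
$\pr_{\E[\Delta\mid\mathcal G]}\le\pr_\Delta$ for any $\sigma$-field
$\mathcal G$.
\item[(iv)] If $A$ lies in a ball of radius $r$ and $Z$ is an independent
standard Gaussian vector, then $I(A;\sqrt tA+Z)\le tr^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the Donsker--Varadhan inequality for the joint law of $(A,U)$
relative to the product of its marginals. For (ii), let $a(U)=\E[\Delta\mid U]$
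and apply (i) to $F=\ps{a(U)}{\Delta}/\kappa-|a(U)|^2/(2\kappa)$, whose mean is
$\|a(U)\|^2/(2\kappa)$.

The first claim in (iii) is Jensen's inequality. For the second, draw $U$ from
$\Delta+\Delta'$ as explained above and use the triangle inequality. For the
third, draw $U$ from $\bar\Delta=\E[\Delta\mid\mathcal G]$. Then
$\E[\bar\Delta\mid U]=\E[\Delta\mid U]$ and $I(\Delta;U)\le u$.

For (iv), recall that $I(A;U)\le\E\,\mathrm{KL}(\mathrm{Law}(U\mid A)\,\|\,Q)$
for every fixed law $Q$. Take $Q=\N(\sqrt t\,a_0,\Id)$, where $a_0$ is the center
of the ball.
\end{proof}

\begin{lemma}\label{lem:speed}
Let $(Y_\tau)_{\tau\in[0,1]}$ be a random $C^1$ curve with
$\E\sup_\tau(|Y_\tau|^2+|\dot Y_\tau|^2)<\infty$. Then
\[
  \W(\mathrm{Law}(Y_0),\mathrm{Law}(Y_1))
  \le\int_0^1\|\E[\dot Y_\tau\mid Y_\tau]\|\,\rmd\tau .
\]
\end{lemma}

\begin{proof}
Differentiating $\E\psi(Y_\tau)$ for test functions $\psi$ shows that the laws
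of $Y_\tau$ solve the continuity equation with velocity field
$y\mapsto\E[\dot Y_\tau\mid Y_\tau=y]$. Such a curve is absolutely continuous
for $\W$, with metric derivative at most the $L^2$ norm of the velocity
\cite[Theorem 8.3.1]{ags}.
\end{proof}

\subsection{Unpredictable displacements are invisible after projection}

Let $z=(m,v)$ be a random point of $\Par$ and $\xi\sim\N(0,\Id_k/k)$, with
$z,\xi,\Theta$ independent. We write $\Gamma_\Theta[z]$ for the conditional law
of $\Theta m+\sigma(z)\xi$ given $\Theta$. It depends on $z$ only through its
law. If $X\sim\mu$, then $\Gamma_\Theta[\tilde X]=\Theta_\sharp\mu$. Set
\[
  \mathbf d_k(z,z')=\big\|\W(\Gamma_\Theta[z],\Gamma_\Theta[z'])\big\| .
\]
This quantity satisfies the triangle inequality and is at most $2$. Using the
same $\xi$ on both sides gives, for every coupling of $z$ and $z'$,
\begin{equation}\label{eq:samexi}
  \mathbf d_k^2(z,z')\le\E\,b(z,z') .
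\end{equation}

\begin{proposition}\label{prop:upper}
Let $z^0,z^1$ be jointly distributed random points of $\Par$. For every
$\lambda\in(0,1]$,
\begin{equation}\label{eq:upper}
  \mathbf d_k(z^0,z^1)\le3\sqrt\lambda
  +3\lambda^{-1/2}\,\pr_{z^1-z^0}\big(k\log(4/\lambda)\big).
\end{equation}
In particular, if $t\ge k$, $a\ge0$ and $\pr_{z^1-z^0}(u)\le a+\sqrt{8u/t}$ for
all $u$, then
\begin{equation}\label{eq:upper2}
  \mathbf d_k(z^0,z^1)\le18\big(\sqrt a+\omega(k/t)\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $p=\pr_{z^1-z^0}(k\log(4/\lambda))$.

\emph{Step 1: interpolation.} Put $(m_\tau,v_\tau)=(1-\tau)z^0+\tau z^1\in\Par$
and $(\dot m,\dot v)=z^1-z^0$. Define
\[
  r_\tau=(v_\tau+\lambda-|m_\tau|^2)^{1/2}\ge\sqrt\lambda,\qquad
  Y_\tau=\Theta m_\tau+r_\tau\xi .
\]
For $\tau\in\{0,1\}$ we have $|r_\tau-\sigma(z^\tau)|\le\sqrt\lambda$, so the law
of $Y_\tau$ given $\Theta$ is within distance $\sqrt\lambda$ of
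$\Gamma_\Theta[z^\tau]$. Apply Lemma~\ref{lem:speed} for each fixed $\Theta$,
and then Minkowski's inequality. This gives
\begin{equation}\label{eq:step1}
  \mathbf d_k(z^0,z^1)\le2\sqrt\lambda
  +\int_0^1\|\E[\dot Y_\tau\mid\Theta,Y_\tau]\|\,\rmd\tau .
\end{equation}
Fix $\tau$ and drop it from the notation. Differentiation yields
\begin{equation}\label{eq:velocity}
  \dot Y=\big(\Theta-\xi m^\top/r\big)\dot m+\frac{\dot v}{2r}\,\xi .
\end{equation}

\emph{Step 2: the second term.} Divide $[-1,1]$ into at most $4/\lambda$
intervals of length at most $\lambda$, and let $U$ be the one containing
$\dot v$. Its entropy is at most $\log(4/\lambda)$, so
$\|\dot v\|\le\|\E[\dot v\mid U]\|+\lambda\le p+\lambda$. The second term of
\eqref{eq:velocity} therefore has norm at most $(p+\lambda)/(2\sqrt\lambda)$.

\emph{Step 3: splitting the projection.} Let $\epsilon=\lambda/3$ and
\[
  \hat r^2=v+\lambda-\frac{|m|^2}{1-\epsilon}
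  \ \ge\ \lambda-\frac{\epsilon}{1-\epsilon}\ \ge\ \frac\lambda2 .
\]
Take copies $\Theta_0,\Theta_1$ of $\Theta$ and a copy $\hat\xi$ of $\xi$,
independent of each other and of $(z^0,z^1)$. We may realize the joint law of
$(z^0,z^1,\Theta,Y)$ by
\[
  \Theta=\sqrt{1-\epsilon}\,\Theta_0+\sqrt\epsilon\,\Theta_1,\qquad
  Y=\frac{\Theta_0m}{\sqrt{1-\epsilon}}+\hat r\hat\xi .
\]
Indeed, given $(z^0,z^1)$, both constructions are centered Gaussian and
independent across the $k$ rows. In both, $Y_j$ has variance $(v+\lambda)/k$,
and its covariance with the $j$th row of $\Theta$ is $m/k$. We recover
$\xi=(Y-\Theta m)/r$.

Given $(z^0,z^1)$, the variables $\Theta$ and $\xi$ are independent. The $j$th
row of $\Theta_1$ has covariance $\sqrt\epsilon\,\Id/k$ with the $j$th row of
$\Theta$, and covariance $-\sqrt\epsilon\,m/(rk)$ with $\xi_j$. Gaussian
regression gives
\[
  \E[\Theta_1\mid z^0,z^1,\Theta,Y]
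  =\sqrt\epsilon\,\big(\Theta-\xi m^\top/r\big).
\]
Hence the first term of \eqref{eq:velocity} has conditional mean
$\epsilon^{-1/2}\E[\Theta_1\dot m\mid\Theta,Y]$ given $(\Theta,Y)$. Now
$(\Theta,Y)$ is a function of $(\Theta_0,\Theta_1,Y)$, and $\Theta_1$ is
independent of $(\dot m,\Theta_0,Y)$. Therefore
\[
  \|\E[\Theta_1\dot m\mid\Theta,Y]\|
  \le\|\E[\Theta_1\dot m\mid\Theta_0,\Theta_1,Y]\|
  =\|\Theta_1\E[\dot m\mid\Theta_0,Y]\|
  =\|\E[\dot m\mid\Theta_0,Y]\| .
\]

\emph{Step 4: counting information.} Let $\mathrm h$ denote differential entropy.
Since $\E|Y|^2\le2$ and $\hat r^2\ge\lambda/2$,
\[
  I(z^0,z^1;\Theta_0,Y)
  =\mathrm h(Y\mid\Theta_0)-\mathrm h(Y\mid\Theta_0,z^0,z^1)
  \le\frac k2\log\frac4\lambda .
\]
Thus $\|\E[\dot m\mid\Theta_0,Y]\|\le p$. The integrand in \eqref{eq:step1} is
at most $\sqrt{3/\lambda}\,p+(p+\lambda)/(2\sqrt\lambda)$, which proves
\eqref{eq:upper}.

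For \eqref{eq:upper2} we may assume $a\le1$. Let $\delta=k/t$ and
$\lambda=\max\{a,\omega^2(\delta)\}\in[\sqrt\delta,1]$. Then
$\log(4/\lambda)\le2\log(e/\delta)$, so
$p\le a+4\omega^2(\delta)\le5\lambda$. The right side of \eqref{eq:upper} is
then at most $18\sqrt\lambda$.
\end{proof}

\subsection{Predictable displacements survive projection}

\begin{proposition}\label{prop:lower}
Let $\mu,\nu\in\cP(\Ball)$ and $k\ge1$. There is a coupling $(X,X')$ of $\mu$
and $\nu$ with the following property. For every $s\ge1$ and every random
variable $V$ with $I(X,X';V)\le s$,
\begin{equation}\label{eq:lower}
  \big\{\E\,b(\E[\tilde X\mid V],\E[\tilde X'\mid V])\big\}^{1/2}
  \le\SW_k(\mu,\nu)+C\sqrt{s/k}.
\end{equation}
\end{proposition}

\begin{proof}
Every coupling of $\Theta_\sharp\mu$ and $\Theta_\sharp\nu$ is the image of a
coupling of $\mu$ and $\nu$. Since $\Pi(\mu,\nu)$ is compact, we can select
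$\pi_\Theta\in\Pi(\mu,\nu)$, measurably in $\Theta$, with
$\int|\Theta(x-x')|^2\rmd\pi_\Theta=\W^2(\Theta_\sharp\mu,\Theta_\sharp\nu)$.
Draw $\Theta$, and then $(X,X')\sim\pi_\Theta$. The law of $(X,X')$ is the
required coupling. We have $\E|\Theta(X-X')|^2=\SW_k^2$. Each of $X$ and $X'$ is
separately independent of $\Theta$, although the pair need not be. The left side
of \eqref{eq:lower}, which we call $\beta$, depends only on the law of
$(X,X',V)$. We may therefore assume that $I(\Theta,X,X';V)\le s$.

For unit vectors $e,e'$, put $\zeta=\ps{\Theta e}{\Theta e'}-\ps{e}{e'}$, and
let $\varphi(x)=\min\{x^2,|x|\}$. If $e,e'$ are fixed, $\zeta$ is an average of
$k$ independent centered subexponential variables. Bernstein's inequality then
gives $\E e^{ck\varphi(\zeta)}\le3$. Now let $e,e'$ be functions of $(X,V)$. As
$X$ is independent of $\Theta$, Lemma~\ref{lem:info}(i) with $A=(\Theta,X)$
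gives
\begin{equation}\label{eq:zeta}
  \E\varphi(\zeta)\le\eta^2,\qquad\text{where }
  \eta^2=\frac{s+\log3}{ck}\le\frac{Cs}{k}.
\end{equation}
The same holds for functions of $(X',V)$.

Let $m=\E[X\mid V]$, $R=X-m$ and $\sigma^2=\E[|R|^2\mid V]$. Define
$m',R',\sigma'$ in the same way, and put $\Delta=m-m'$. Then
$\beta^2=\|\Delta\|^2+\|\sigma-\sigma'\|^2$, the vectors $\Delta,R,R'$ have
length at most $2$, and
\begin{equation}\label{eq:expand}
  |\Theta(X-X')|^2
  =\ps{\Theta\Delta}{\Theta(\Delta+2R-2R')}+|\Theta(R-R')|^2 .
\end{equation}
For $\zeta$ as in \eqref{eq:zeta}, splitting according to whether $|\zeta|\le1$
gives $\E[|\Delta||\zeta|]\le\beta\eta+2\eta^2$. We apply this to the directions
of the pairs $(\Delta,\Delta)$, $(\Delta,R)$ and $(\Delta,R')$. Since
$\E\ps{\Delta}{R}=\E\ps{\Delta}{R'}=0$, the first term of \eqref{eq:expand} has
mean at least $\|\Delta\|^2-10(\beta\eta+2\eta^2)$.

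Next let $\hat\sigma^2=\E[|\Theta R|^2\mid V]$, and define $\hat\sigma'$
likewise. For a unit vector $e$ we have
$(|\Theta e|-1)^2\le\varphi(|\Theta e|^2-1)$. So \eqref{eq:zeta} gives
\[
  \|\hat\sigma-\sigma\|\le\big\||\Theta R|-|R|\big\|\le2\eta ,
\]
and similarly $\|\hat\sigma'-\sigma'\|\le2\eta$. By the conditional triangle
inequality,
\[
  \E|\Theta(R-R')|^2\ge\|\hat\sigma-\hat\sigma'\|^2
  \ge\|\sigma-\sigma'\|^2-8\beta\eta .
\]
Altogether $\SW_k^2\ge\beta^2-18\beta\eta-20\eta^2$, and hence
$\beta\le\SW_k+20\eta$.
\end{proof}

\subsection{Smoothed and entropic transport}

\begin{proposition}\label{prop:other}
Let $\alpha,\alpha'$ be probability measures on a Euclidean ball of radius one,
and let $s,t>0$. For a coupling $(A,A')$, write $\Delta=A-A'$.
\begin{enumerate}
\item[(i)] Every coupling satisfies $\GS_s(\alpha,\alpha')\le\pr_\Delta(s/2)$ and
$\Sk_s(\alpha,\alpha')\le2\pr_\Delta(8s)$.
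\item[(ii)] Some coupling satisfies
$\pr_\Delta(u)\le\GS_t(\alpha,\alpha')+\sqrt{8u/t}$ for all $u$.
\item[(iii)] The entropic plan for $\OT_t(\alpha,\alpha')$ satisfies
$\pr_\Delta^2(u)\le\Sk_t(\alpha,\alpha')+2u/t$ for all $u$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that the ball is centered at the origin.

(i) Let $A_\tau=A'+\tau\Delta$ and $Y_\tau=A_\tau+Z/\sqrt s$, with $Z$ an
independent standard Gaussian vector. Then $\dot Y_\tau=\Delta$ and
$I(\Delta;Y_\tau)\le I(A_\tau;Y_\tau)\le s/2$. Lemma~\ref{lem:speed} gives the
first bound.

For the second bound we use entropic duality \cite{feydy}. There are smooth
potentials $f,g$ with
$\OT_s(\alpha,\alpha')=\int f\rmd\alpha+\int g\,\rmd\alpha'$, such that for
every $x$ the measures
\[
  Q_x(\rmd y)=e^{s(f(y)+g(x)-|x-y|^2)}\alpha(\rmd y),\qquad
  Q'_x(\rmd y)=e^{s(f(x)+g(y)-|x-y|^2)}\alpha'(\rmd y)
\]
have mass one. In particular $e^{s(f(x)+g(y)-|x-y|^2)}$ integrates to one under
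$\alpha\otimes\alpha$ and under $\alpha'\otimes\alpha'$. By the
Donsker--Varadhan inequality, $\OT_s(\alpha,\alpha)\ge\int(f+g)\rmd\alpha$, and
the same holds for $\alpha'$. With $\psi=(f-g)/2$, it follows that
\[
  \Sk_s(\alpha,\alpha')\le\E[\psi(A)-\psi(A')]
  =\int_0^1\E\ps{\nabla\psi(A_\tau)}{\Delta}\,\rmd\tau .
\]
Differentiating the two mass constraints shows that $\nabla\psi(x)$ is the mean
of $Q_x$ minus the mean of $Q'_x$. On the ball the cost lies in $[0,4]$, so the
same constraints show that $f$ and $g$ oscillate by at most $4$ there. The
densities of $Q_x$ and $Q'_x$ are therefore at most $e^{8s}$. Given $(A,A')$,
draw $U\sim Q_{A_\tau}$ and $U'\sim Q'_{A_\tau}$. Each has length at most one,
and has mutual information at most $8s$ with $\Delta$. Thus
\[
  \E\ps{\nabla\psi(A_\tau)}{\Delta}=\E\ps{U}{\Delta}-\E\ps{U'}{\Delta}
  \le2\pr_\Delta(8s).
\]

(ii) By gluing, there are $A\sim\alpha$, $A'\sim\alpha'$ and standard Gaussian
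vectors $Z,Z'$ such that
$\|\Delta+(Z-Z')/\sqrt t\,\|=\GS_t(\alpha,\alpha')$. Apply
Lemma~\ref{lem:info}(ii) and (iii).

(iii) Let $I(A,A';U)\le u$, and let $\alpha_U,\alpha'_U$ be the conditional laws
of $A,A'$ given $U$. The chain rule gives $I(A;A'\mid U)\le I(A;A')+u$, so
\[
  \E\,\OT_t(\alpha_U,\alpha'_U)\le\OT_t(\alpha,\alpha')+u/t .
\]
Given $U$, draw $(B,B')$ from the entropic plan for $\OT_t(\alpha_U,\alpha_U)$.
This is a coupling of $\alpha$ with itself, and
$I(B;B')\le I(B;U)+I(B;B'\mid U)$, where $I(B;U)=I(A;U)\le u$. Hence
\[
  \OT_t(\alpha,\alpha)\le\E\,\OT_t(\alpha_U,\alpha_U)+u/t ,
\]
and the same holds for $\alpha'$. Combining the three inequalities gives
$\E\,\Sk_t(\alpha_U,\alpha'_U)\le\Sk_t(\alpha,\alpha')+2u/t$. Finally,
$\Sk_t(\alpha_U,\alpha'_U)$ equals $|\E[\Delta\mid U]|^2$ plus the Sinkhorn
divergence of the centered measures, and the latter is nonnegative.
\end{proof}

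\section{Postponed proofs for Section~\ref{sec:theory}}

\subsection{Proof of Proposition~\ref{prop:basic}}

The number $\sqrt{b(z,z')}$ is the Euclidean distance between $(m,\sigma(z))$
and $(m',\sigma(z'))$, so $\sqrt b$ is a metric. These two vectors have lengths
$\sqrt v$ and $\sqrt{v'}$, which are at most one. Hence $|v-v'|\le2\sqrt b$, and
the first bound in \eqref{eq:b} follows. If $\sigma(z)\ge\sigma(z')$, then
\[
  b\le|m-m'|^2+\sigma^2(z)-\sigma^2(z')=2\ps{m'}{m'-m}+v-v'
  \le\sqrt5\,|z-z'| ,
\]
and the other case is symmetric.

Maximizing first over $w$ and then over $a$, one checks that
\[
  b(z,z')=\sup_{a>0,\ w\in\R^d}\big\{(1-a)v+(1-1/a)v'
  +2\ps{w}{\sqrt a\,m-m'/\sqrt a}-|w|^2\big\}.
\]
So $b$ is jointly convex. For $s\le t$, the observation $V_s$ can be generated
from $V_t$ by scaling and adding independent noise. Jensen's inequality then
gives $\hSW_s\le\hSW_t$. Since $b(\tilde x,\tilde x')=|x-x'|^2$, it also gives
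$\hSW_t\le\W$. Estimating $X$ by the corresponding block of $V_t/\sqrt t$ shows
that $\|X-\E[X\mid V_t]\|\le\sqrt{d/t}$, and the same holds for $X'$. Thus
$\W\le\hSW_t+2\sqrt{d/t}$.

The identity $\hSW_0=\hSW$ is immediate. For each $\Theta$, centering and the
triangle inequality give the following weak form of Gelbrich's bound
\cite{gelbrich}:
\[
  \W^2(\Theta_\sharp\mu,\Theta_\sharp\nu)\ge|\Theta(m_\mu-m_\nu)|^2
  +(\sigma_{\Theta_\sharp\mu}-\sigma_{\Theta_\sharp\nu})^2 .
\]
Since $\|\sigma_{\Theta_\sharp\mu}\|=\sigma_\mu$ and
$\|\sigma_{\Theta_\sharp\nu}\|=\sigma_\nu$, taking expectations and using the
triangle inequality in $L^2$ gives $\SW_k\ge\hSW$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The pair $(\tilde X,\tilde X')$ lies in a ball of radius $\sqrt2$, so
$I(X,X';V_s)\le s$ by Lemma~\ref{lem:info}(iv). The lower bound is then
Proposition~\ref{prop:lower} with $V=V_s$.

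For the upper bound, fix any coupling, and let $z=\E[\tilde X\mid V_t]$ and
$z'=\E[\tilde X'\mid V_t]$. If $Z_1$ is the block of $Z$ added to
$\sqrt t\,\tilde X$, then
\[
  \tilde X-z=t^{-1/2}\big(\E[Z_1\mid V_t]-Z_1\big).
\]
Lemma~\ref{lem:info}(ii) and (iii) give $\pr_{\tilde X-z}(u)\le\sqrt{8u/t}$, and
the same holds for $\tilde X'-z'$. By \eqref{eq:samexi}, and \eqref{eq:upper2}
with $a=0$,
\[
  \SW_k=\mathbf d_k(\tilde X,\tilde X')
  \le\mathbf d_k(\tilde X,z)+\mathbf d_k(z,z')+\mathbf d_k(z',\tilde X')
  \le\{\E\,b(z,z')\}^{1/2}+36\,\omega(k/t).
\]
Taking the infimum over couplings proves \eqref{eq:main}.

Now let $k\le d$. We can write $\Theta=(\Theta\Theta^\top)^{1/2}O$, with $O$
uniform and independent of $\Theta\Theta^\top$. For fixed $O$, the quantity
$\W^2(\Theta_\sharp\mu,\Theta_\sharp\nu)$ is a concave function of
$\Theta\Theta^\top$, and this matrix has mean $(d/k)\Id$. Also, the smallest
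singular value of $\Theta$ has mean at least $\sqrt{d/k}-1$ \cite{davidson}.
Hence
\[
  \big(1-\sqrt{k/d}\big)\Ha_k\le\SW_k\le\Ha_k\le\W\le2 .
\]
The lower bound for $\Ha_k$ follows. For the upper bound we have both
$\Ha_k\le\SW_k+2\sqrt{k/d}$ and $\Ha_k\le\hSW_t+2\sqrt{d/t}$. It remains to note
that $\min\{\sqrt{k/d},\sqrt{d/t}\}\le(k/t)^{1/4}$. \qed

\subsection{Proofs of Theorem~\ref{thm:equiv} and Corollary~\ref{cor:equiv}}

We apply Proposition~\ref{prop:other} to $\tilde\mu$ and $\tilde\nu$, with
$\Delta=\tilde X-\tilde X'$. By \eqref{eq:b}, the coupling of
Proposition~\ref{prop:lower} satisfies
$\pr_\Delta(8s)\le\sqrt5\,\SW_k+C\sqrt{s/k}$. Part (i) then gives
\eqref{eq:eq1}. Parts (ii) and (iii) provide a coupling with
$\pr_\Delta(u)\le a+\sqrt{8u/t}$ for all $u$, where
$a=\min\{\GS_t,\Sk_t^{1/2}\}$. Squaring \eqref{eq:upper2} gives \eqref{eq:eq2}.
The two bounds in \eqref{eq:eq3} follow by combining (i) with (iii) and with
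(ii), respectively. This proves the theorem.

For the corollary, take $s=\Lambda k_n$ and $k=\Lambda'k_n$ in \eqref{eq:eq1},
or $k=\Lambda k_n$ and $t=\Lambda'k_n$ in \eqref{eq:eq2}. Let $n\to\infty$ and
then $\Lambda'\to\infty$. This shows that (a), (b) and (c) are equivalent.

Suppose finally that $\SW_1(\mu_n,\nu_n)\to0$, and fix $k$. For a unit vector
$\theta\in\R^k$, the vector $\sqrt k\,\Theta^\top\theta$ is standard Gaussian.
So the classical sliced distance between $\Theta_\sharp\mu_n$ and
$\Theta_\sharp\nu_n$ has mean square $\SW_1^2(\mu_n,\nu_n)/k$, which tends to
zero. The fourth moments of these two random measures have mean at most $3$. For
each $K$, the measures on $\R^k$ with fourth moment at most $K$ form a
$\W$-compact set. On this set the classical sliced distance is a metric
dominated by $\W$ \cite{bonnotte}, so the two are uniformly equivalent. It
follows that $\W(\Theta_\sharp\mu_n,\Theta_\sharp\nu_n)\to0$ in probability.
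These variables are bounded in $L^4$, so $\SW_k(\mu_n,\nu_n)\to0$. \qed

\subsection{Proofs of Theorem~\ref{thm:sinkhorn} and Corollary~\ref{cor:scales}}

\emph{Step 1: the upper bound.} Let $A=\tilde X$ with $X\sim\mu$, let $(A,A')$
follow the entropic plan for $\OT_t(\tilde\mu,\tilde\mu)$, and write
$T_t=T_t^\mu(X)$. Comparison with the independent coupling gives
$D_\mu(t)\le2$ and $I(A;A')\le2t$. Comparing the optimal plans for two values of
$t$ shows that $D_\mu$ is nonincreasing. We have $A-T_t=\E[A-A'\mid A]$ and
$\Sk_t(\tilde\mu,\tilde\mu)=0$. So Lemma~\ref{lem:info}(iii) and
Proposition~\ref{prop:other}(iii) give
\begin{equation}\label{eq:resid}
  \pr_{A-T_t}(u)\le\sqrt{2u/t}.
\end{equation}
The same holds for $\nu$. As in the proof of Theorem~\ref{thm:main},
\eqref{eq:samexi} and \eqref{eq:upper2} now yield
$\SW_k\le\eSW_t+36\,\omega(k/t)$ for $t\ge k$.

\emph{Step 2: stability in $t$.} In this step we translate so that $|A|\le1$.
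The entropic plan has density $e^{tf(x)}e^{-t|x-y|^2}e^{tf(y)}$ with respect to
$\tilde\mu\otimes\tilde\mu$, for some $f$ \cite{feydy}. This kernel is positive
semidefinite. The associated Markov operator $P$ on $L^2(\tilde\mu)$ is thus a
positive self-adjoint contraction, and $P^2\le P$. Applied to the coordinate
functions, this gives
\[
  \|T_t\|^2\le a(t),\qquad\text{where }
  a(t)=\E\ps{A}{T_t}=\|A\|^2-D_\mu(t)/2 .
\]
For $t\le t'$, \eqref{eq:resid} gives
\[
  |\E\ps{T_t}{A-T_{t'}}|=|\E\ps{A'}{A-T_{t'}}|\le\pr_{A-T_{t'}}(2t)
  \le2\sqrt{t/t'} .
\]
Expanding the square, we obtain
\begin{equation}\label{eq:stable}
  \|T_{t'}-T_t\|^2\le a(t')-a(t)+4\sqrt{t/t'} .
\end{equation}

Put $t_-=k/\Lambda$, $t_+=k\Lambda$ and
$\delta^2=D(t_-)-D(t_+)+\Lambda^{-1/2}$. By \eqref{eq:stable}, the vectors
$T_{t_-},T_k,T_{t_+}$ are within $2\delta$ of each other in $L^2$, and the same
holds for $\nu$. Since $\sqrt b$ is a metric satisfying \eqref{eq:b},
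\begin{equation}\label{eq:three}
  |\eSW_{t_\pm}-\eSW_k|\le C\sqrt\delta .
\end{equation}
Also $\omega(1/\Lambda)\le C\Lambda^{-1/8}\le C\sqrt\delta$. Step 1 at $t=t_+$
therefore gives $\SW_k\le\eSW_k+C\sqrt\delta$.

\emph{Step 3: the lower bound.} Let $(X,X')$ be the coupling of
Proposition~\ref{prop:lower}, and let $N=\lceil\sqrt\Lambda\rceil$. Given
$(X,X')$, draw $N$ independent points from the entropic plan for
$\OT_{t_-}(\tilde\mu,\tilde\mu)$ conditioned on $\tilde X$. Independently, draw
$N$ points in the same way for $\tilde\nu$ and $\tilde X'$. Let $V$ consist of
these $2N$ points. By conditional independence,
\[
  I(X,X';V)\le4Nt_-\le s,\qquad\text{where } s=8k/\sqrt\Lambda\ge1 .
\]
The average of the first $N$ points is within $N^{-1/2}$ of $T_{t_-}$ in $L^2$.
Together with \eqref{eq:resid}, this gives
\begin{align*}
  \|\E[\tilde X\mid V]-T_{t_-}\|
  &\le\|\E[\tilde X-T_{t_+}\mid V]\|+\|T_{t_+}-T_{t_-}\|
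     +\|\E[T_{t_-}\mid V]-T_{t_-}\|\\
  &\le\sqrt{2s/t_+}+2\delta+N^{-1/2}\le C\delta .
\end{align*}
The same holds for $X'$. By \eqref{eq:b} and \eqref{eq:lower},
\[
  \eSW_{t_-}\le\SW_k+C\sqrt{s/k}+C\sqrt\delta\le\SW_k+C\sqrt\delta .
\]
With \eqref{eq:three}, this proves \eqref{eq:sinkhorn}.

\emph{The corollary.} Choose an integer $\ell\le C\log(1/\eta)$ large enough for
two conditions. The errors in \eqref{eq:main} should be at most $\eta/2$ when
$k/s=t/k=2^\ell$, and the term $C\Lambda^{-1/2}$ in \eqref{eq:sinkhorn} should
be at most $\eta^4/2$ when $\Lambda=2^\ell$. Let $k=2^j$ with $j\ge\ell$. If
$|\SW_k-\hSW_k|>\eta$, then $\hSW_{2^{j+\ell}}-\hSW_{2^{j-\ell}}>\eta/2$. If
$|\SW_k-\eSW_k|>\eta$, then $D(2^{j-\ell})-D(2^{j+\ell})>c\eta^4$. By
monotonicity, the sums over $j$ of these two increments are at most $4\ell$ and
$8\ell$. Adding the $\ell$ indices $j<\ell$ gives the two counts. \qed

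\subsection{Proof of Theorem~\ref{thm:ergodic}}

Let $L$ be the right side of \eqref{eq:ergodic}. In Steps 1 to 3 we assume that
both sequences take finitely many values, which by homogeneity we may take in
$[-1,1]$. Then $\mathcal T=\bigcap_j\mathcal F_{-j}$, where
$\mathcal F_i=\sigma(X_l:l\le i)$. Write $X=X_{1:d}/\sqrt d$ and
$m=M_{1:d}/\sqrt d$, and use primes for the second sequence. By the ergodic
theorem,
\begin{equation}\label{eq:lln}
  |X|^2\to\E X_0^2\quad\text{and}\quad|m|^2\to\E M_0^2=\E X_0^2-\varsigma^2
  \qquad\text{in }L^2 .
\end{equation}

\emph{Step 1: the remainder is unpredictable.} For $J\ge1$,
\[
  X_i-M_i=\sum_{j=0}^{J-1}
  \big(\E[X_i\mid\mathcal F_{i-j}]-\E[X_i\mid\mathcal F_{i-j-1}]\big)
  +\big(\E[X_i\mid\mathcal F_{i-J}]-M_i\big).
\]
For fixed $j$, the $j$th summands form a martingale difference sequence in $i$,
bounded by $2$. By the Azuma--Hoeffding bound, they form a $4$-subgaussian
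vector. Lemma~\ref{lem:info} gives
\[
  \pr_{X-m}(u)\le J\sqrt{8u/d}+\|\E[X_0\mid\mathcal F_{-J}]-M_0\| .
\]
The last term tends to zero as $J\to\infty$, by reverse martingale convergence.
Hence
\begin{equation}\label{eq:unpred}
  \pr_{X-m}(u_d)\to0\qquad\text{whenever } u_d=o(d).
\end{equation}

\emph{Step 2: upper bound for every $k_d=o(d)$.} Let
$z=\E[\tilde X\mid\mathcal T]\in\Par$, whose first component is $m$. By
\eqref{eq:lln}, the last coordinate of $\tilde X-z$ tends to zero in $L^2$, and
$\sigma(z)\to\varsigma$ in $L^2$. By \eqref{eq:upper} and \eqref{eq:unpred}, we
have $\limsup_d\mathbf d_{k_d}(\tilde X,z)\le3\sqrt\lambda$ for every
$\lambda\in(0,1]$, so this distance tends to zero. The same holds for the second
sequence. Apply \eqref{eq:samexi} to a coupling of $z$ and $z'$ that extends an
optimal coupling of $m$ and $m'$. This gives $\limsup_d\SW_{k_d}^2\le L$.

\emph{Step 3: lower bound.} We use the following classical fact \cite{rokhlin}.
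For a finite-valued stationary sequence, every finite partition that is
measurable with respect to the remote past has zero entropy rate. So for each
$\eta>0$, the vector $M_{1:d}$ rounded coordinatewise to a grid of mesh $\eta$
has entropy $o(d)$. By a diagonal argument, there is a sequence $\eta_d\to0$
such that the roundings $U,U'$ of $M_{1:d},M'_{1:d}$ at mesh $\eta_d$ satisfy
\[
  h_d=1+H(U)+H(U')=o(d).
\]
Put $k_d^*=\sqrt{d\,h_d}$, and let $k_d\ge k_d^*$.

Take the coupling $(X,X')$ of Proposition~\ref{prop:lower}, and extend it to the
two full sequences by gluing. Let $V=(U,U')$, which has entropy at most $h_d$.
By \eqref{eq:unpred},
\[
  \|\E[X\mid V]-m\|\le\pr_{X-m}(h_d)+\|\E[m\mid V]-m\|
  \le\pr_{X-m}(h_d)+\eta_d\to0 .
\]
With \eqref{eq:lln}, this also gives $\sigma(\E[\tilde X\mid V])\to\varsigma$ in
$L^2$. The same holds for the second sequence. Therefore
\[
  \E\,b(\E[\tilde X\mid V],\E[\tilde X'\mid V])
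  =\E|m-m'|^2+(\varsigma-\varsigma')^2+o(1)\ge L-o(1).
\]
Since $h_d/k_d\to0$, \eqref{eq:lower} gives $\liminf_d\SW_{k_d}^2\ge L$.

\emph{Step 4: general sequences.} Apply the above to $(\phi_q(X_i))$ and
$(\phi_q(X_i'))$, obtaining limits $L_q$ and sequences $k^*_{d,q}$. Since
$\SW_k\le\W$, quantization changes $\SW_k(\mu_d,\nu_d)$ by at most
$\|X_0-\phi_q(X_0)\|+\|X_0'-\phi_q(X_0')\|$, uniformly in $k$ and $d$. By
martingale convergence, $\E[\phi_q(X_0)\mid\mathcal T_q]\to M_0$ in $L^2$, and
similarly for $X'$. Hence $L_q\to L$. Choose one sequence $k_d^*=o(d)$ that
eventually exceeds each of the countably many sequences $k^*_{d,q}$. Then
\eqref{eq:ergodic} follows, and the upper bound of Step 2 still holds for every
$k_d=o(d)$.

If $M_0$ and $M_0'$ are constant, then $L=\hSW^2(\mu_d,\nu_d)$ for every $d$. In
that case Proposition~\ref{prop:basic} gives $\SW_k^2\ge L$ for every $k\ge1$.
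\qed

\section{Postponed proofs for Section~\ref{sec:examples}}

We prove Proposition~\ref{prop:examples} using two standard facts. A uniform
point on the unit sphere of $\R^d$ is $(1/d)$-subgaussian. For a unit vector $x$
and $0<r<1$, the Chernoff bound gives $\PP(|\Theta x|\le r)\le(\sqrt e\,r)^k$.

(a) Let $h=1/(28\sqrt t)$, $X=\sqrt{2h}\,BU$ and $X'=\sqrt h\,U'$. Here $B$ is
Bernoulli with parameter $1/2$, the vectors $U,U'$ are uniform on the sphere,
and all three are independent. Let $\mu,\nu$ be the laws of $X,X'$. Under any
coupling, even one depending on $\Theta$, the event
$\{X=0,\ |\Theta X'|>\sqrt h/7\}$ has probability at least $1/4$. So
$\SW_k\ge\sqrt h/14$.

Now use the independent coupling in Definition~\ref{def:loc}, and let
$d\to\infty$. The posterior means of $X$ and $X'$ tend to zero in $L^2$, by
Lemma~\ref{lem:info}(ii). The blocks of $V_t$ are independent given $B$, and
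those that observe $\tilde X'$ are independent of $B$. The coordinate that
observes $|X|^2$ carries at most $th^2/2$ nats about $B$. The block that
observes $X$ carries at most $\log\E e^{2ht\ps{U}{U'}}=o(1)$ nats, by the
chi-square bound on relative entropy with respect to $\N(0,\Id)$. Since
$|X|^2-h$ is $h^2$-subgaussian, the variable $v=\E[|X|^2\mid V_t]$ satisfies
$\|v-h\|^2\le th^4+o(1)$. Consequently
\[
  \hSW_t\le\|\sqrt v-\sqrt h\|+o(1)\le\sqrt{th^3}+o(1)=\sqrt h/28+o(1),
\]
and (a) follows for $d$ large enough.

(b) Let $t=\Lambda k$ and $n=\lceil e^t\rceil$. Let $\mu_k,\nu_k$ be uniform on
two disjoint sets of $n$ vectors from an orthonormal basis. Take
$r=e^{-\Lambda-1}$. A given projected atom of $\mu_k$ is within distance $r$ of
some projected atom of $\nu_k$ with probability at most
$n(\sqrt e\,r)^k\le2e^{-k/2}$. So $\SW_k^2\ge r^2(1-2e^{-k/2})$.

Use the independent coupling again, and write $X=e_J$. The vector
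$m=\E[X\mid V_t]$ has coordinates $m_j=\ell_j/(n\bar\ell)$, where
$\ell_j=\exp(\sqrt t\,V_{t,j}-t/2)$ and $\bar\ell=n^{-1}\sum_j\ell_j$. The
variable $\bar\ell$ is the likelihood ratio of these coordinates of $V_t$ with
respect to pure noise, so $\PP(\bar\ell\le1/k)\le1/k$. Outside that event,
$m_J\le k\exp(-t/2+\sqrt t\,Z_J)$, which tends to zero in probability. Thus
$\E|m|^2=\E m_J\to0$. The same holds for $X'$, and \eqref{eq:b} gives
$\hSW_t\to0$.

(c) Fix a unit vector $e_1$. Let $\mu=\delta_{e_1}$, and let $\nu$ be the law of
$X'=(1-h)e_1+\sqrt{2h-h^2}\,U$, with $U$ uniform on the unit sphere of
$e_1^\perp$. Then $\SW_k^2=\E|X'-e_1|^2=2h$. Lemma~\ref{lem:info} gives
$\pr_{e_1-X'}(u)\le h+\sqrt{2u/(d-1)}$, so $\GS_t\le h+o(1)$ by
Proposition~\ref{prop:other}(i). The same proposition shows that the Sinkhorn
divergence of the centered measures tends to zero. Hence $\Sk_t=h^2+o(1)$.

(d) For $U\sim\nu$ we have $\SW_k^2=\E|\Theta U|^2=1$ and
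$\pr_U(u)\le\sqrt{2u/d}$. The claim follows from
Proposition~\ref{prop:other}(i). \qed

\end{document}
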